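\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]

\def\R{{\mathbb R}}
\def\T{{\rm T}}
\def\U{{\mathcal U}}
\def\PP{{\mathcal P}}
\def\Im{\operatorname{Im}}
\def\sgn{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Bounds on the Failure of Normality of
Pontryagin's Maximum Principle in Linear Steering Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Pontryagin's Maximum Principle is not normal, its normal form can
still be satisfied approximately, at the price of a large costate. This
paper determines that price for steering problems on $[0,1]$ with linear
time-invariant (LTI) dynamics and cost integrand and with controls confined
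to a box. For problems with at most $n$ states, at most $m$ inputs, and
eigenvalues whose imaginary parts are at most $\omega$ in absolute value,
an explicit integer $N=N(n,m,\omega)$ is obtained such that the optimal
cost is H\"older continuous with exponent $1/N$ on the entire reachable
set. A costate of norm $O(\epsilon^{1-N})$ then satisfies the normal
Principle to within $\epsilon$, uniformly in the target. For every triple
with $N\geq2$, a problem is constructed for which neither exponent can be
improved. With one input, $N=\min\{n,1+\lfloor\omega/\pi\rfloor\}$. With
real eigenvalues, $N$ equals $1$ for one input, $n$ for two inputs, and
$3^{n/3}$ when $3$ divides $n$ and $m\geq2n/3$; the state matrix in these
examples can be any matrix with distinct real eigenvalues. When the target
is held fixed, the costate bound holds with $2^{\lfloor n/2\rfloor}$ in
place of $N$, and this is sharp when there are enough inputs.
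\end{abstract}

\begin{keywords}
optimal control, Pontryagin's maximum principle (PMP), normality,
steering problems, H\"older error bounds
\end{keywords}

\section{Introduction}

In a fixed-endpoint problem, Pontryagin's maximum principle (PMP) may hold
only with the cost multiplier $p_0^*$ equal to zero. Tits, Absil and
Tits~\cite{TAT} recently identified classes of problems in which this does
not occur. Their analysis culminates with single-input steering problems
whose dynamics and cost integrand are LTI. There they obtain normality at
every reachable target when the state matrix has real eigenvalues and, in
dimension two, when the imaginary parts are smaller than $\pi$. They leave
open the case of non-real eigenvalues in higher dimension, and they expect
that an extension to several inputs is attainable.

The present paper determines how much of that result survives in both
directions. Normality itself is lost with a second input, or when the
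imaginary parts reach $\pi$. We therefore ask how large a costate must be
to satisfy the maximum condition, with $p_0^*=1$, up to an integrated error
$\epsilon$. Consider problems with at most $n$ states, at most $m$ inputs
with values in $[-1,1]$, horizon $[0,1]$, and eigenvalues in the strip
$|\Im\lambda|\leq\omega$. Set
\[
q:=1+\lfloor\omega/\pi\rfloor .
\]
Call a tuple $(r_1,\dots,r_k)$ of integers $r_i\geq2$ {\em admissible} if
\[
r_1+\dots+r_k\leq n,\qquad k+\#\{i:r_i>q\}\leq m,
\]
and let
\begin{equation}
\label{eq:N}
N(n,m,\omega):=\max_{\text{admissible}} r_1r_2\cdots r_k ,
\end{equation}
the empty product being $1$. We prove that the worst case, over problems
and targets, is a costate norm of exact order $\epsilon^{1-N}$. Likewise,
the worst H\"older exponent of the optimal cost, as a function of the
target, is exactly $1/N$. Some values follow.
\begin{center}
\begin{tabular}{l|l}
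case & $N$\\ \hline
$m=1$ & $\min\{n,q\}$\\
$\omega<\pi$, $m\in\{2,3\}$ & $n$\\
$\omega<\pi$, $m\in\{4,5\}$, $n\geq4$ & $\lfloor n^2/4\rfloor$\\
$3\mid n$, $m\geq2n/3$ & $3^{n/3}$\\
$3\mid n$, $m\geq n/3$, $\omega\geq2\pi$ & $3^{n/3}$
\end{tabular}
\end{center}
The normality results of~\cite{TAT} quoted above belong to the case $N=1$.
At the other extreme, with a symmetric $12\times12$ state matrix and eight
inputs, costates of norm $\epsilon^{-80}$ may be needed.

Several known ideas are used. The link between normality and one-sided
Lipschitz behavior of the optimal cost (calmness) is
classical~\cite{Clarke}. H\"older stability of bang--bang controls, with an
exponent set by the order of the zeros of the switching function, is studied
in~\cite{QV,PSV,DV}; Lemma~\ref{lem:block}(a) below is the basic estimate of
that theory. A terminal constraint allows such losses to compound, much as
exponents multiply along a facial reduction in conic
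optimization~\cite{BW,Sturm,LLP}, and our upper bounds follow that pattern.
The role of $\pi/\omega$ in counting switchings is well
known~\cite{BCM,QWY}, and the finer count that we need comes from
Voorhoeve's method~\cite{Voorhoeve,KY}. What is new, to our knowledge, is
the exact exponent~(\ref{eq:N}). It rests on a single-input estimate whose
exponent does not depend on the dimension (Lemma~\ref{lem:block}(b)) and on
a construction in which all permitted losses occur at once.

After some background (section~\ref{sec:background}), the upper bound is
proved in section~\ref{sec:upper} (Theorem~\ref{thm:upper}).
Section~\ref{sec:lower} begins with a two-state example and then constructs
problems that attain the bound (Theorem~\ref{thm:lower}). In general the
worst target in these problems moves as $\epsilon\to0$. This cannot be
avoided: at a fixed target, $N$ can be replaced with
$2^{\lfloor n/2\rfloor}$, which is sharp when $m\geq2\lfloor n/2\rfloor$
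(Theorem~\ref{thm:fixed}).

\smallskip
{\bf Notation.} The Euclidean norm is $|\cdot|$, the $L^1$ norm is
$\|\cdot\|_1$, ${\rm i}^2=-1$, and ${\rm D}$ denotes differentiation.
Integrals without limits are over $[0,1]$ unless the integrand is a pulse,
in which case they are over its support. Zeros are counted with
multiplicity. The letters $c$, $C$ denote positive constants that depend on
the problem and may change from line to line.

\section{Background}
\label{sec:background}

Consider the Lagrange steering problem
\begin{equation}
\label{eq:P}
\begin{aligned}
\min_{u\in\U}\ &\int_0^1\bigl(a_0^\T x(t)+b_0^\T u(t)\bigr)dt\\
\text{s.t. }&\dot x=Ax+Bu,\quad x(0)=0,\quad x(1)=\xi,
\end{aligned}
\end{equation}
where all data are real and $\U$ is the set of measurable controls with
every component in $[-1,1]$. (All controls in our examples are piecewise
constant.) Let $\PP(n,m,\omega)$ be the class of such problems with at most
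$n$ states and at most $m$ inputs in which every eigenvalue of $A$ satisfies
$|\Im\lambda|\leq\omega$. Controllability is not assumed.

From now on, controls are written as functions of the time to go, $s=1-t$.
With $b_j$ the $j$th column of $B$ and $b_{0j}$ the $j$th entry of $b_0$, let
\[
\varphi_j(s):=e^{sA}b_j,\quad
\varphi_{0j}(s):=b_{0j}+\int_0^sa_0^\T\varphi_j(\sigma)d\sigma .
\]
The terminal state and the cost are then
\[
Eu:=\sum_j\int\varphi_ju_j,\qquad E_0u:=\sum_j\int\varphi_{0j}u_j .
\]
By weak compactness of $\U$, the reachable set $K:=E\,\U$ and the augmented
reachable set $\tilde K:=\{(E_0u,Eu):u\in\U\}$ are compact and convex. The
optimal cost is the lower-boundary function
\[
\nu(\xi):=\min\{E_0u:u\in\U,\ Eu=\xi\},\quad\xi\in K.
\]
For a set $J$ of inputs, $u_J$ is obtained from $u$ by setting the other
components to zero, and $W_J$ is the smallest $A$-invariant subspace that
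contains $b_j$ for all $j\in J$.

Take $p_0^*=1$, and let the costate solve $\dot p^*=-A^\T p^*+a_0$ with
$p^*(1)=p$. The coefficient of $u_j$ in the pre-Hamiltonian is then
$\phi_j^p:=p^\T\varphi_j-\varphi_{0j}$.

\begin{definition}
Given $\xi\in K$, an optimal control $u^*$, and $R>0$, the {\em normality
defect} is
\[
\Delta(\xi,R):=\min_{|p|\leq R}\ \sum_j\int
\bigl(|\phi_j^p|-\phi_j^pu_j^*\bigr).
\]
\end{definition}

\smallskip
This is the smallest integrated violation of the maximum condition that can
be achieved with $|p^*(1)|\leq R$. Thus PMP is normal at $\xi$ if and only if
$\Delta(\xi,R)=0$ for some $R$. The following instance of convex duality
shows that $\Delta$ does not depend on the choice of $u^*$.

\begin{fact}
\label{fact:dual}
For $\xi\in K$ and $R>0$,
\begin{equation}
\label{eq:dual}
\Delta(\xi,R)=\max_{\eta\in K}\bigl[\nu(\xi)-\nu(\eta)-R|\xi-\eta|\bigr].
\end{equation}
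\end{fact}
\begin{proof}
The sum in the definition equals the maximum of
$\nu(\xi)-\eta_0+p^\T(\eta-\xi)$ over $(\eta_0,\eta)\in\tilde K$. By the
minimax theorem, this maximum can be exchanged with the minimum over $p$.
\end{proof}

We also need a bound on the number of real zeros of an exponential
polynomial. The argument is Voorhoeve's~\cite{Voorhoeve}; it is included
because the exact constant matters.

\begin{lemma}
\label{lem:zeros}
Let $\chi$ be a real polynomial of degree $r\geq1$ whose roots satisfy
$|\Im\lambda|\leq\omega$. A nonzero real solution $f$ of $\chi({\rm D})f=0$
has at most $r+q-2$ zeros in $[0,1]$.
\end{lemma}
\begin{proof}
Let $S\subset{\mathbb C}$ be a horizontal segment. For $\beta\in\R$ and an
entire function $g$ with no zero on $S$, set
\[
{\rm V}(g,\beta):=\int_S|\Im(g'/g)-\beta|.
\]
Suppose $g'$ has no zero on $S$ either, and let $\vartheta$ be a continuous
argument of $g'/g$ there. Then $\Im(g'/g)$ equals $\Im(g''/g')-\vartheta'$
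and has the sign of $\sin\vartheta$. Also,
$\sgn(\sin\vartheta)\vartheta'$ is a.e.\ the derivative of
${\rm dist}(\vartheta,2\pi{\mathbb Z})\in[0,\pi]$. Multiplying by
$\sgn(\sin\vartheta)$ and integrating gives
\begin{equation}
\label{eq:rolle}
{\rm V}(g,0)\leq{\rm V}(g',0)+\pi .
\end{equation}

Let $\prod_{l=1}^h({\rm D}-\lambda_l)$, $h\leq r$, be the lowest-order factor
of $\chi({\rm D})$ that annihilates $f$, with $\beta_l:=\Im\lambda_l$
nondecreasing. Set $f_1:=f$ and $f_{l+1}:=({\rm D}-\lambda_l)f_l$ for $l<h$,
so that $f_h$ is a nonzero multiple of $e^{\lambda_hz}$. Let $Z$ be the
number of zeros of $f$ in $[0,1]$. Take
$S=[-\varepsilon,1+\varepsilon]+{\rm i}y$, with $\varepsilon>0$ so small that
$f$ has no further zero in $[-\varepsilon,1+\varepsilon]$. For small $y>0$, no
$f_l$ vanishes on $S$. Applying~(\ref{eq:rolle}) to $e^{-\lambda_lz}f_l$ gives
${\rm V}(f_l,\beta_l)\leq{\rm V}(f_{l+1},\beta_l)+\pi$. Moreover,
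${\rm V}(g,\cdot)$ is Lipschitz with constant $|S|$, the length of $S$, and
${\rm V}(f_h,\beta_h)=0$. Hence
\[
{\rm V}(f,-\omega)\leq(r-1)\pi+2\omega|S|.
\]
As $y\downarrow0$, the function $-\Im(f'/f)(s+{\rm i}y)$ differs by a uniform
$o(1)$ from the sum of $y/((s-t)^2+y^2)$ over the $Z$ zeros $t$. Each term
concentrates at $t$, with mass tending to $\pi$. Therefore
${\rm V}(f,-\omega)\to\omega|S|+\pi Z$. Letting $\varepsilon\downarrow0$ yields
$Z\leq r-1+\omega/\pi$.
\end{proof}

\section{An Upper Bound on the Defect}
\label{sec:upper}

The first lemma concerns a variation $d_\ell$ of one input that is small when
weighted by a switching function. Part (a) bounds its norm. Part (b) shows
that its moments obey a bound governed by $q$ rather than by the dimension.

\begin{lemma}
\label{lem:block}
Let $\chi$ be as in Lemma~\ref{lem:zeros}, and let $V$ be the space of real
solutions of $\chi({\rm D})f=0$. Let entire functions $g_\ell$ converge locally
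uniformly to $g\in V\setminus\{0\}$. Suppose that $|d_\ell|\leq2$ on $[0,1]$,
$0<\epsilon_\ell\leq1$, and $\int|g_\ell d_\ell|=O(\epsilon_\ell)$ as
$\ell\to\infty$. Then:
\begin{itemize}
\item[(a)] $\|d_\ell\|_1=O(\epsilon_\ell^{1/r})$;
\item[(b)] if also $\int fd_\ell=O(\epsilon_\ell)$ for every $f\in V$, then
$\int wd_\ell=O(\epsilon_\ell^{1/q})$ for every entire function $w$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $t_i$ be the distinct zeros of $g$ in $[0,1]$ and $k_i$ their
multiplicities. Since $g$ solves an equation of order $r$, $k_i\leq r-1$. Set
$Z:=\sum k_i$ and $P(s):=\prod(s-t_i)^{k_i}$. By Hurwitz's theorem, for large
$\ell$ the zeros of $g_\ell$ near the $t_i$ are the roots of a monic polynomial
$P_\ell$ of degree $Z$, with $P_\ell\to P$. By the maximum modulus principle,
$g_\ell/P_\ell\to g/P$ uniformly on $[0,1]$. Hence
$\int|P_\ell d_\ell|=O(\epsilon_\ell)$.

\smallskip\noindent{\em Step 1.}
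Fix an integer $\kappa\geq0$, and let
\[
S(s):=\prod(s-t_i)^{\min\{k_i,\kappa\}},\qquad Q:=P/S .
\]
Factor $P_\ell=Q_\ell S_\ell$ over ${\mathbb C}$, with monic $Q_\ell\to Q$ and
$S_\ell\to S$. Let $0<\rho\leq1$. The points of $[0,1]$ within distance $\rho$
of a root of $S_\ell$ form a set of measure at most $2Z\rho$. At all other
points, $|S_\ell|\geq c\rho^\kappa$ for large $\ell$, because each cluster of
roots has at most $\kappa$ members. Thus
$\int|Q_\ell d_\ell|\leq C\rho+C\epsilon_\ell\rho^{-\kappa}$. The choice
$\rho=\epsilon_\ell^{1/(\kappa+1)}$ gives
\begin{equation}
\label{eq:Q}
\int|Q_\ell d_\ell|=O\bigl(\epsilon_\ell^{1/(\kappa+1)}\bigr).
\end{equation}
For $\kappa=r-1$ we have $Q_\ell=1$, which proves (a). From here on,
$\kappa:=q-1$.

\smallskip\noindent{\em Step 2.}
We claim that the functionals
\begin{equation}
\label{eq:hermite}
f\mapsto f^{(j)}(t_i),\qquad 0\leq j<k_i-\kappa,
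\end{equation}
are linearly independent on $V$. Suppose that a nontrivial combination $L$ of
them annihilates $V$. Since ${\rm D}V\subseteq V$, so do
$L,L{\rm D},\dots,L{\rm D}^{q-1}$. These are $q$ relations among the $Z$
functionals $f^{(j)}(t_i)$, $0\leq j<k_i$. They are independent, as their
highest derivatives have different orders. The common kernel of these $Z$
functionals in $V$ therefore has dimension $e\geq r-Z+q$; also $e\geq1$, since
the kernel contains $g$. Some nonzero element of the kernel vanishes at $e-1$
further points of $[0,1]$. It has at least $Z+e-1\geq r+q-1$ zeros, which
contradicts Lemma~\ref{lem:zeros}.

\smallskip\noindent{\em Step 3.}
Fix a circle that encloses $[0,1]$. For entire $f$ and large $\ell$, write
$f=Q_\ell\,H_\ell f+\Pi_\ell f$, where $\Pi_\ell f$ is a polynomial of degree
less than $\deg Q$ and, inside the circle,
\[
(H_\ell f)(s)=\frac1{2\pi{\rm i}}\oint\frac{f(z)\,dz}{Q_\ell(z)(z-s)} .
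\]
On the complexification of $V$, the maps $\Pi_\ell$ converge to the remainder
map modulo $Q$. By Step 2, that map is onto. So there is a bounded sequence
$f_\ell$ in the complexification of $V$ with $\Pi_\ell f_\ell=\Pi_\ell w$. Then
\[
w=f_\ell+Q_\ell\,H_\ell(w-f_\ell),
\]
and $H_\ell(w-f_\ell)$ is uniformly bounded on $[0,1]$. The hypothesis of (b)
and~(\ref{eq:Q}) give
$\int wd_\ell=O(\epsilon_\ell)+O(\epsilon_\ell^{1/q})$.
\end{proof}

The next lemma supplies the switching functions. It is a continuous analogue
of the conformal decompositions used in linear programming~\cite{Rock}.

\begin{lemma}
\label{lem:min}
Let $u\in\U$ and $\xi\in K$. Let $d$ minimize $\sum_j\|d_j\|_1$ subject to
$u+d\in\U$ and $E(u+d)=\xi$. For every $J$ with $W_J\neq\{0\}$ there is a unit
vector $\gamma_J\in W_J$ such that
\[
(\gamma_J^\T\varphi_j)\,d_j\geq0\quad\text{a.e., for all }j\in J.
\]
\end{lemma}
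\begin{proof}
A minimizer exists by weak compactness and lower semicontinuity. If $d_J=0$,
any unit vector in $W_J$ will do. Otherwise, consider the convex cone
\[
\Gamma:=\{E(\mu d_J):\mu_j\in L^\infty,\ \mu_j\geq0\}\subseteq W_J,
\]
with products taken componentwise. If $\Gamma=W_J$, then
$E(\mu d_J)=-Ed_J$ for some $\mu\geq0$. For small $\tau>0$, the variation
$d-\tau(1+\mu)d_J$ is then feasible and has smaller norm, a contradiction.
Hence $\Gamma$ lies in a closed half-space
$\{z\in W_J:\gamma_J^\T z\geq0\}$. Since $\mu\geq0$ is arbitrary, the claim
follows.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every problem in $\PP(n,m,\omega)$ there is a constant $C$ such that, with
$N=N(n,m,\omega)$,
\begin{equation}
\label{eq:holder}
|\nu(\xi)-\nu(\eta)|\leq C|\xi-\eta|^{1/N}\quad\forall\xi,\eta\in K.
\end{equation}
If $N=1$, PMP is normal at every $\xi\in K$, with $|p^*(1)|\leq C$. If
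$N\geq2$, then
\[
\sup_{\xi\in K}\Delta(\xi,R)\leq CR^{-1/(N-1)}\quad\forall R>0.
\]
\end{theorem}
\begin{proof}
The last two claims follow from~(\ref{eq:holder}) and Fact~\ref{fact:dual}, by
maximizing $Ct^{1/N}-Rt$ over $t\geq0$. Suppose that~(\ref{eq:holder}) fails.
Then there are $\xi^\ell,\eta^\ell\in K$ with
$\epsilon_\ell:=|\xi^\ell-\eta^\ell|>0$ and
\begin{equation}
\label{eq:contra}
\bigl(\nu(\xi^\ell)-\nu(\eta^\ell)\bigr)/\epsilon_\ell^{1/N}\to\infty .
\end{equation}
Since $\nu$ is bounded, $\epsilon_\ell\to0$. Let $u^\ell$ be optimal for the
target $\eta^\ell$. Let $d^\ell$ and $\gamma_J^\ell$ be given by
Lemma~\ref{lem:min} for $(u^\ell,\xi^\ell)$. Then
\[
|Ed^\ell|=\epsilon_\ell,\qquad
\nu(\xi^\ell)-\nu(\eta^\ell)\leq E_0d^\ell .
\]
Passing to a subsequence, we may assume that $\gamma_J^\ell\to\gamma_J$ for
every $J$ with $W_J\neq\{0\}$.

\smallskip\noindent{\em Step 1: grouping the inputs.}
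Let $J_0$ be the set of all inputs. As long as $W_{J_{i-1}}\neq\{0\}$, set
\[
\begin{aligned}
J_i&:=\{j\in J_{i-1}:\gamma_{J_{i-1}}^\T\varphi_j\equiv0\},\\
I_i&:=J_{i-1}\setminus J_i,\qquad n_i:=\dim W_{J_{i-1}}-\dim W_{J_i}.
\end{aligned}
\]
The unit vector $\gamma_{J_{i-1}}$ lies in $W_{J_{i-1}}$ and is orthogonal to
$W_{J_i}$. Hence $n_i\geq1$ and $I_i\neq\emptyset$, and the process stops at
some $J_k$. For $j\in J_k$ we have $b_j=0$, so $d_j^\ell=0$ by minimality.
Define
\[
r_i:=\begin{cases}\min\{n_i,q\}&\text{if }\#I_i=1,\\
n_i&\text{if }\#I_i\geq2.\end{cases}
\]
Once its entries equal to $1$ are deleted, the tuple $(r_1,\dots,r_k)$ is
admissible. Thus $r_1\cdots r_k\leq N$.

\smallskip\noindent{\em Step 2: propagating the error.}
Let $\epsilon_{\ell,0}:=\epsilon_\ell$ and
$\epsilon_{\ell,i}:=\epsilon_{\ell,i-1}^{1/r_i}$. We show by induction on $i$
that
\begin{equation}
\label{eq:ind}
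Ed^\ell_{J_i}=O(\epsilon_{\ell,i}),\qquad
\int wd_j^\ell=O(\epsilon_{\ell,i})
\end{equation}
for all $j\in I_i$ and all entire $w$. The first estimate holds for $i=0$.
Assume it for $i-1$, and write $J:=J_{i-1}$. By Lemma~\ref{lem:min},
\[
\sum_{j\in J}\int\bigl|(\gamma_J^\ell)^\T\varphi_j\,d_j^\ell\bigr|
=(\gamma_J^\ell)^\T Ed_J^\ell=O(\epsilon_{\ell,i-1}).
\]
Let $\chi$ be the characteristic polynomial of the map induced by $A$ on
$W_J/W_{J_i}$. It has degree $n_i$; let $V$ be its solution space. Since
$\chi(A)W_J\subseteq W_{J_i}$, we have $\zeta^\T\varphi_j\in V$ whenever
$j\in J$ and $\zeta\perp W_{J_i}$. In particular,
$\gamma_J^\T\varphi_j\in V\setminus\{0\}$ for $j\in I_i$.
Lemma~\ref{lem:block}(a), with $g_\ell=(\gamma_J^\ell)^\T\varphi_j$, gives
\[
\|d_j^\ell\|_1=O\bigl(\epsilon_{\ell,i-1}^{1/n_i}\bigr),\qquad j\in I_i .
\]
If $I_i=\{j\}$, the map $\zeta\mapsto\zeta^\T\varphi_j$ is injective on the
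$n_i$-dimensional space $W_J\cap W_{J_i}^\perp$, so its range is all of $V$.
For such $\zeta$,
\[
\int\zeta^\T\varphi_j\,d_j^\ell=\zeta^\T Ed_J^\ell=O(\epsilon_{\ell,i-1}),
\]
and Lemma~\ref{lem:block}(b) applies as well. In either case, the second
estimate in~(\ref{eq:ind}) follows. The first then follows from
$Ed_{J_i}^\ell=Ed_J^\ell-\sum_{j\in I_i}\int\varphi_jd_j^\ell$.

\smallskip
Taking $w=\varphi_{0j}$ in~(\ref{eq:ind}) and summing over $j$ gives
$E_0d^\ell=O(\epsilon_{\ell,k})=O(\epsilon_\ell^{1/N})$. This
contradicts~(\ref{eq:contra}).
\end{proof}

\section{Problems That Attain the Bound}
\label{sec:lower}

\subsection{A Double Integrator with Two Inputs}

The basic mechanism appears in the problem
\[
\min\int u_2\quad\text{s.t.}\quad\dot x_1=x_2-u_2,\quad\dot x_2=u_1+u_2 .
\]
Here $A$ is nilpotent, $B$ is invertible, $\varphi_1(s)=(s,1)$, and
$\varphi_2(s)=(s-1,1)$. The constant control $v=(-1,1)$ is the unique
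minimizer of $x_1(1)$, so it is the only control that reaches $\xi:=Ev$. Raise
$u_1$ by $1$ for $s\in[0,\delta]$, and lower $u_2$ by $1$ for
$s\in[1-\delta,1]$. The terminal state moves by $(\delta^2,0)$, while the cost
drops by $\delta$. By Fact~\ref{fact:dual}, $\Delta(\xi,R)\geq1/(4R)$ for
$R\geq1$, so PMP is abnormal at $\xi$.

Two changes lead to the general case. First, in a block of dimension $r$, an
oscillating pulse of width $O(\delta)$ moves the state by only $O(\delta^r)$,
as in the theory of fast controls~\cite{Seidman}. Second, this remainder can be
cancelled by a much shorter pulse in a further block, for which it plays the
role of the cost.

\subsection{Cascades of Blocks}

\begin{lemma}
\label{lem:pulse}
Let $(F,g)$ be a controllable single-input pair of dimension $r\geq2$. Define
$\gamma$ by
\begin{equation}
\label{eq:gamma}
\gamma^\T F^jg=0\ \ (0\leq j<r-1),\qquad\gamma^\T F^{r-1}g=1 .
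\end{equation}
Suppose $z(\tau)=\tau^r(\hat z+o(1))$ as $\tau\downarrow0$, with
$\beta:=\gamma^\T\hat z\neq0$. For small $\tau$ there are a pulse
\[
y=\sum_{j=0}^{r-1}\theta_j\,1_{[(j-1)\tau,\,j\tau)}
\]
and a vector $\zeta\neq0$, both depending on $\tau$, such that:
\begin{itemize}
\item[(a)] $\int e^{\sigma F}g\,y(\sigma)d\sigma=z(\tau)$;
\item[(b)] $\theta_j\to(-1)^{r-1-j}\binom{r-1}{j}\beta$ as $\tau\downarrow0$;
\item[(c)] $y(\sigma)\,\zeta^\T e^{\sigma F}g>0$ a.e.\ on the support of $y$.
\end{itemize}
If $r=2$, then $\zeta$ is a positive multiple of $\beta\gamma$.
\end{lemma}
\begin{proof}
Let $F_\tau:=(e^{\tau F}-I)/\tau$ and
$g_\tau:=\tau^{-1}\int_{-\tau}^0e^{\sigma F}g\,d\sigma$. Then $F_\tau\to F$ and
$g_\tau\to g$. By controllability, for small $\tau$ we can write
\[
z(\tau)=\tau^r\sum_{j=0}^{r-1}w_jF_\tau^jg_\tau,
\]
where the $w_j$ converge and $w_{r-1}\to\beta$. Define the $\theta_j$ by the
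polynomial identity
\[
\sum_j\theta_jX^j=\sum_jw_j\tau^{r-1-j}(X-1)^j .
\]
The right-hand side tends to $\beta(X-1)^{r-1}$, which gives (b). The integral
in (a) equals $\tau\sum_j\theta_je^{j\tau F}g_\tau$, so substituting
$X=e^{\tau F}$ gives (a).

Define $\zeta$ by $\zeta^\T F_\tau^jg=0$ for $j<r-1$ and
$\zeta^\T F_\tau^{r-1}g=\beta$. Then $\zeta\to\beta\gamma$, and
$f(\sigma):=\zeta^\T e^{\sigma F}g$ vanishes at $0,\tau,\dots,(r-2)\tau$. For
small $\tau$, the derivative $f^{(r-1)}$ has the sign of $\beta$ throughout
$[-\tau,(r-1)\tau]$. By the remainder formula for polynomial interpolation,
$f$ has there the sign of $\beta\prod_{j=0}^{r-2}(\sigma-j\tau)$. On
$((j-1)\tau,j\tau)$ this is the sign of $\theta_j$, which proves (c). If
$r=2$, then $\zeta^\T g=0$, so $\zeta$ is a multiple of $\gamma$. The last
claim follows since $\zeta\to\beta\gamma$.
\end{proof}

\begin{theorem}
\label{thm:lower}
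Let $(r_1,\dots,r_k)$, $k\geq1$, be admissible for $(n,m,\omega)$, and let
$P:=r_1\cdots r_k$. There is a controllable problem in $\PP(n,m,\omega)$, with
$\sum r_i$ states and with cost a multiple of the integral of one input, that
has the following property. For all small $\delta>0$ there are
$\xi_\delta,\eta_\delta\in K$ with
\begin{equation}
\label{eq:lower}
\nu(\xi_\delta)-\nu(\eta_\delta)\geq c\delta,\qquad
|\xi_\delta-\eta_\delta|\leq C\delta^P .
\end{equation}
Consequently, $\nu$ is not H\"older continuous with any exponent larger than
$1/P$, and for all large $R$,
\begin{equation}
\label{eq:lowerdefect}
\sup_{\xi\in K}\Delta(\xi,R)\geq cR^{-1/(P-1)} .
\end{equation}
If $\omega<\pi$, then $A$ can be any matrix of order $\sum r_i$ with distinct
real eigenvalues. If every $r_i$ equals $2$, then $\xi_\delta$ does not depend
on $\delta$, and~(\ref{eq:lowerdefect}) holds at that single target.
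\end{theorem}
\begin{proof}
{\em Step 1: the system.}
The augmented state space is $X_0\oplus X_1\oplus\dots\oplus X_k$. Here
$X_0:=\R$ carries the cost, and $X_i:=\R^{r_i}$ for $i\geq1$. The augmented
state matrix is $\tilde A:={\rm diag}(F_0,F_1,\dots,F_k)$, with $F_0:=0$; thus
$a_0=0$. For $i=1,\dots,k$ in turn, choose $F_i$ and a linear map $M_i$ of
$X_{i-1}$ as follows.
\begin{itemize}
\item {\em Type 1} ($r_i\leq q$). Let $F_i$ be a real matrix with the simple
eigenvalues
\[
\alpha_i+{\rm i}\pi(r_i-1-2l),\qquad l=0,\dots,r_i-1 .
\]
Their imaginary parts are at most $(q-1)\pi\leq\omega$ in absolute value.
Moreover, $e^{F_i}=\kappa_iI$ with $\kappa_i:=(-1)^{r_i-1}e^{\alpha_i}$. Choose
$\alpha_i\in\R$ so that $\kappa_i$ is not an eigenvalue of $e^{F_{i-1}}$, and
set $M_i:=\kappa_ie^{-F_{i-1}}$.
\item {\em Type 2} ($r_i>q$). Let $F_i$ be any real diagonal matrix with
distinct diagonal entries, and set $M_i:=0$.
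\end{itemize}
Choose $g_i\in X_i$ with $(F_i,g_i)$ controllable. Define $\gamma_i\in X_i$
by~(\ref{eq:gamma}), and set $\gamma_0:=1$. Since $I-M_i$ is invertible, there
is $h_i\in X_{i-1}$ with
\[
\gamma_{i-1}^\T(I-M_i)h_i=1 .
\]
Block $i$ receives one input with augmented column $e^{-\tilde A}(g_i+h_i)$. If
it is of type 2, it receives a second input, with augmented column $g_i$.

By admissibility, there are at most $m$ inputs. Only the first input of block
$1$ enters the cost. The inputs of block $i$ generate $X_i$ modulo the
preceding blocks, so $(A,B)$ is controllable. If $\omega<\pi$, all blocks are
of type 2. In that case $A$ is an arbitrary diagonal matrix with distinct real
entries, and a change of basis affects only the constants.

\smallskip\noindent{\em Step 2: applying a pulse to a block.}
Let $y$ be a pulse supported in $(-\frac12,\frac12)$. We associate with it a
variation $d$ of the inputs of block $i$. For $\sigma<0$, the first input gets
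$d(1+\sigma):=y(\sigma)$. For $\sigma>0$, in type 1 the same input gets
$d(\sigma):=\kappa_iy(\sigma)$, while in type 2 the second input gets
$d(\sigma):=y(\sigma)$. Elsewhere, $d:=0$.

For both types, the augmented terminal state changes by
$\int e^{\sigma F_i}g_iy\,d\sigma$ in $X_i$, by
\begin{equation}
\label{eq:leak}
L_i:=\int_{\sigma<0}e^{\sigma F_{i-1}}h_iy\,d\sigma
+\int_{\sigma>0}e^{\sigma F_{i-1}}M_ih_iy\,d\sigma
\end{equation}
in $X_{i-1}$, and not at all in the other components.

Now let $y$ be given by Lemma~\ref{lem:pulse} for $(F_i,g_i)$, with parameter
$\tau$ and with $\beta=\beta_i$. By part (b) of that lemma,
$\theta_0\to(-1)^{r_i-1}\beta_i$ and $\sum_j\theta_j\to0$. Hence
$L_i=\tau(\hat L_i+o(1))$, where
\begin{equation}
\label{eq:leaklimit}
\begin{aligned}
\hat L_i&=(-1)^{r_i-1}\beta_i(I-M_i)h_i,\\
\gamma_{i-1}^\T\hat L_i&=(-1)^{r_i-1}\beta_i\neq0 .
\end{aligned}
\end{equation}

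\smallskip\noindent{\em Step 3: chaining the pulses.}
Set $\tau_1:=\delta$ and $\tau_{i+1}:=\tau_i^{r_i}$, so that
$\tau_k^{r_k}=\delta^P$. Fix $\beta_k\in\{-1,1\}$, and let
$z_k:=\beta_k\delta^PF_k^{r_k-1}g_k$. For $i=k,k-1,\dots,1$, use
Lemma~\ref{lem:pulse} with $\tau=\tau_i$ and $z=z_i$ to obtain $y_i$ and
$\zeta_i$. Apply $y_i$ to block $i$ and, if $i>1$, set $z_{i-1}:=-L_i$. Since
$\tau_i=\tau_{i-1}^{r_{i-1}}$, (\ref{eq:leaklimit}) shows that $z_{i-1}$
satisfies the hypothesis of the lemma, with
$\beta_{i-1}=(-1)^{r_i}\beta_i$.

Let $d$ be the resulting variation of all inputs. For $1\leq i<k$, the change
in $X_i$ is $z_i+L_{i+1}=0$. Choose the sign $\beta_k$ so that $\hat L_1=-1$.
Then
\begin{equation}
\label{eq:d}
Ed=z_k,\qquad E_0d=L_1=-\delta(1+o(1)).
\end{equation}
By Lemma~\ref{lem:pulse}(b), $|d_j|\leq C_0$ for some $C_0$ independent of
$\delta$.

\smallskip\noindent{\em Step 4: the targets.}
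Regard $\zeta_i\in X_i$ as a vector of the state space. For each input $j$ of
block $i$, set
\[
v_j:=-\sgn(\zeta_i^\T\varphi_j),
\]
and let $\xi_\delta:=Ev$. With $f_i(\sigma):=\zeta_i^\T e^{\sigma F_i}g_i$, the
function $\zeta_i^\T\varphi_j(s)$ equals $f_i(s-1)$ for the first input and
$f_i(s)$ for the second. In type 1, moreover,
$f_i(s-1)=\kappa_i^{-1}f_i(s)$. These functions are analytic and not
identically zero. By Lemma~\ref{lem:pulse}(c), $d_j\,\zeta_i^\T\varphi_j\geq0$.
Therefore $v+d/C_0\in\U$.

We claim that $v$ is the only control that reaches $\xi_\delta$. The
$X_k$-component of $Eu$ depends only on the inputs of block $k$, and $v$ gives
the unique choice of those inputs that minimizes $\zeta_k^\T Eu$. So $Eu=Ev$
forces $u=v$ on block $k$. Once these inputs are fixed, the
$X_{k-1}$-component depends only on the inputs of block $k-1$, and the
argument repeats.

Thus $\nu(\xi_\delta)=E_0v$. With $\eta_\delta:=E(v+d/C_0)$,
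(\ref{eq:d}) yields~(\ref{eq:lower}). By Fact~\ref{fact:dual},
$\Delta(\xi_\delta,R)\geq c\delta-CR\delta^P$. Taking
$\delta^{P-1}=c/(2CR)$ gives~(\ref{eq:lowerdefect}). Finally, if every $r_i$
equals $2$, each $\zeta_i$ is a positive multiple of $\beta_i\gamma_i$, so $v$
does not depend on $\delta$.
\end{proof}

\begin{remark}
Applied to a maximizing tuple in~(\ref{eq:N}), Theorem~\ref{thm:lower} shows
that both exponents in Theorem~\ref{thm:upper} are sharp whenever $N\geq2$. If
in addition $\omega<\pi$, every maximizing tuple has $\sum r_i=n$. The worst
case is then attained with {\em every} $n\times n$ matrix $A$ that has distinct
real eigenvalues.
\end{remark}

\begin{remark}
If $N\geq2$, the one-term tuple $(2)$ is admissible, and
Theorem~\ref{thm:lower} provides a target at which PMP is abnormal. Hence PMP
is normal for all problems in $\PP(n,m,\omega)$ and all reachable targets if
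and only if either $n=1$, or $m=1$ and $\omega<\pi$.
\end{remark}

\subsection{The Case of a Fixed Target}

The number $3^{n/3}$ comes from blocks of dimension three. Their pulses change
sign twice, and the target $\xi_\delta$ must move with the switching times.
The next theorem shows that, at a fixed target, such a block does no more harm
than a block of dimension two.

\begin{theorem}
\label{thm:fixed}
Let $n\geq2$ and $M:=2^{\lfloor n/2\rfloor}$. Consider problem~(\ref{eq:P})
with at most $n$ states, any number of inputs, and any spectrum. For each
$\xi\in K$ there is a constant $C_\xi$ such that, for all $\eta\in K$ and
$R>0$,
\[
\begin{aligned}
\nu(\xi)-\nu(\eta)&\leq C_\xi|\xi-\eta|^{1/M},\\
\Delta(\xi,R)&\leq C_\xi R^{-1/(M-1)} .
\end{aligned}
\]
Both exponents are sharp in $\PP(n,m,\omega)$ if
$m\geq2\lfloor n/2\rfloor$, and also if $m\geq\lfloor n/2\rfloor$ and
$\omega\geq\pi$.
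\end{theorem}
\begin{proof}
Under either of the last two conditions, the tuple $(2,\dots,2)$ of length
$\lfloor n/2\rfloor$ is admissible. Sharpness then follows from
Theorem~\ref{thm:lower}.

For the bounds, we prove the following by induction on $\dim W_J$. Given a set
$J$ of inputs and a state $\xi$ reachable with these inputs, every control
$u_J$ lies within $L^1$ distance $C\epsilon^{1/M_J}$ of a control $v_J$ with
$Ev_J=\xi$, where
\[
\epsilon:=|Eu_J-\xi|,\qquad M_J:=2^{\lfloor\dim W_J/2\rfloor},
\]
and $C$ does not depend on $u_J$. The theorem follows by taking all inputs,
taking $u$ optimal for $\eta$, and invoking Fact~\ref{fact:dual}.

The claim is trivial if $W_J=\{0\}$, and we may assume $0<\epsilon\leq1$.
Suppose first that the states reachable with the inputs in $J$ include the
closed ball in $W_J$ of radius $\rho>0$ centered at $\xi$. Choose $\bar u_J$
with $E\bar u_J=\xi-\rho(Eu_J-\xi)/\epsilon$. Then
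$v_J:=(\rho u_J+\epsilon\bar u_J)/(\rho+\epsilon)$ reaches $\xi$ and is within
$C\epsilon$ of $u_J$.

If there is no such ball, $\xi$ minimizes $\gamma^\T z$ over those reachable
states $z$, for some unit vector $\gamma\in W_J$. Let
\[
\begin{gathered}
g_j:=\gamma^\T\varphi_j,\quad J':=\{j\in J:g_j\equiv0\},\quad
I:=J\setminus J',\\
r:=\dim W_J-\dim W_{J'}\geq1 .
\end{gathered}
\]
Every control that reaches $\xi$ with the inputs in $J$ satisfies
$v_j=-\sgn g_j$ for $j\in I$. With $d_j:=u_j-v_j$, we have $g_jd_j\geq0$ and
\[
\sum_{j\in I}\int|g_jd_j|=\gamma^\T(Eu_J-\xi)\leq\epsilon .
\]
As in the proof of Theorem~\ref{thm:upper}, each $g_j$, $j\in I$, solves an
equation of order $r$, so its zeros have multiplicity at most $r-1$. On a
compact set where the zeros of $g_j$ have multiplicity at most $\kappa$, the
integral of $|d_j|$ is at most $C\epsilon^{1/(\kappa+1)}$. This follows by
splitting the set at distance $\epsilon^{1/(\kappa+1)}$ from the zeros, as
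in~(\ref{eq:Q}). In particular, $\|d_j\|_1\leq C\epsilon^{1/r}$.

This estimate improves when $r\geq3$ is odd. A zero of multiplicity $r-1$ then
has even order. So the set of such zeros has a relatively open neighborhood
$T_j$ in $[0,1]$ on which $|g_j^{(r-1)}|\geq c$ and $g_jg_j^{(r-1)}\geq0$. On
$T_j$ we thus have $g_j^{(r-1)}d_j\geq c|d_j|$ a.e. Outside $T_j$, all zeros
have multiplicity at most $r-2$, so the integral of $|d_j|$ there is at most
$C\epsilon^{1/(r-1)}$. Since $\gamma^\T A^{r-1}$ annihilates $W_{J'}$,
\[
\sum_{j\in I}\int g_j^{(r-1)}d_j=\gamma^\T A^{r-1}(Eu_J-\xi)=O(\epsilon).
\]
It follows that $\sum_{j\in I}\int_{T_j}|d_j|\leq C\epsilon^{1/(r-1)}$ as well.

In all cases, $\|d_j\|_1\leq C\epsilon^{1/r'}$ for $j\in I$, where
\[
r':=\max\{1,2\lfloor r/2\rfloor\}\leq2^{\lfloor r/2\rfloor}.
\]
The state $\xi':=\xi-Ev_I$ does not depend on $u_J$, is reachable with the
inputs in $J'$, and satisfies $|Eu_{J'}-\xi'|\leq C\epsilon^{1/r'}$. The
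induction hypothesis, applied to $(J',\xi')$, provides $v_{J'}$ within distance
$C\epsilon^{1/(r'M_{J'})}$ of $u_{J'}$. Since $r'M_{J'}\leq M_J$, the claim
follows.
\end{proof}

\section{Conclusion}

For LTI steering problems with LTI cost integrand and box-constrained
controls, the worst possible departure from normality was determined in terms
of upper bounds on the number of states, the number of inputs, and the
imaginary parts of the eigenvalues. It is measured by the
integer~(\ref{eq:N}). For the class as a whole, the normality theorem
of~\cite{TAT} extends to one input and imaginary parts below $\pi$ in every
dimension and, apart from the scalar-state case, no further. With one input,
each additional multiple of $\pi$ raises $N$ by one until $N=n$. With real
eigenvalues, each pair of inputs contributes one factor to $N$, so that $N$
can grow exponentially with the dimension.

These are worst-case results, and they say nothing about the size of the
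constants or about the exponent of a generic system. The exact exponent at a
fixed target, when there are fewer inputs than Theorem~\ref{thm:fixed}
requires for sharpness, also remains to be determined.

\end{document}
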